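# Worst-case complexity of self-adaptive inertial extragradient algorithms for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many extragradient algorithms avoid both the Lipschitz constant $L$ and a line search by computing the next step size from a difference quotient. Their convergence proofs begin at an unspecified index, after which the step size is small enough. We determine what can happen before that index, for the four inertial Mann-type algorithms of Tan, Fan and Qin and for the underlying extragradient methods. Let $R=\gamma_1L$, where $\gamma_1$ is the first step size, and let $\phi\in(0,1)$ be the safety factor of the rule. In the worst case the distance to the solution grows by the factor $(R/\log R)^{\frac12\log_{1/\phi}R+O(1)}$. For the usual Mann weights, the number of iterations needed for a fixed accuracy is also superpolynomial, and we find it up to a polynomial factor. For affine operators, $R/\log R$ becomes $\sqrt R/\log R$ in the growth factor. The growth is polynomial if, in addition, the operator is normal or there is no constraint. For the nonmonotone rule with increments of order $k^{-p}$, both quantities are $\exp(\Theta(R^{1/p}))$.

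**Keywords.** Variational inequality · Demicontractive mapping · Self-adaptive step size · Iteration complexity · Lower bound

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a monotone, $L$-Lipschitz continuous operator $A:H\to H$. The associated variational inequality problem is to
$$
\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge0\quad\text{for all } x\in C. \tag{VIP}
$$
Its solution set is denoted by $\mathrm{VI}(C,A)$. The extragradient method [1], the subgradient extragradient method [2] and Tseng's method [3] all solve (VIP) with a step size below $1/L$. If $L$ is unknown, a step size can be found by a line search [4], at the price of extra evaluations of $A$.

A popular alternative, used by Yang and Liu [5], needs no extra evaluation. If $s^k$ is the current point and $y^k=P_C(s^k-\gamma_kAs^k)$, one sets
$$
\gamma_{k+1}=\min\Big\{\frac{\phi\|s^k-y^k\|}{\|As^k-Ay^k\|},\ \gamma_k\Big\},\qquad \phi\in(0,1). \tag{R}
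$$
The quotient is read as $+\infty$ when $As^k=Ay^k$. Liu and Yang [6] allowed the step size to grow by summable increments $\xi_k$:
$$
\gamma_{k+1}=\min\Big\{\frac{\phi\|s^k-y^k\|}{\|As^k-Ay^k\|},\ \gamma_k+\xi_k\Big\}. \tag{NR}
$$

Rule (R) is also used when the solution must be a fixed point of a demicontractive mapping $T$. Thong and Hieu [7] combined it with the viscosity method. Tan, Fan and Qin [8] combined it with inertia and a Mann-type step, and obtained four algorithms that converge strongly to the common solution $u$ of least norm.

Unlike a line search, these rules never undo a step that was too long. The proofs in [8] therefore work from an index $k_0$ onward. For example, Claim 1 in the proof of [8, Theorem 3.1] ends with a bound on $\|x^k-u\|$ that does not involve $L$, although the recursion behind it holds only for $k\ge k_0$. This is harmless for convergence, but it leaves a basic question:

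*How far can the iterates move while the step size is being learned, and how many iterations does this cost?*

We answer it with matching upper and lower bounds. Put $R=\gamma_1L$, $\rho=\log R$ and $\kappa=\log(1/\phi)$.

| Rule and problem class | Logarithm of the worst-case growth of $\Vert x^k-u\Vert$ |
|---|---|
| (R), monotone $A$ | $(\rho^2-\rho\log\rho)/(2\kappa)+O(\rho)$ |
| (R), affine $A$ | $(\rho^2-2\rho\log\rho)/(4\kappa)+O(\rho)$ |
| (R), affine $A$, normal or with $C=H$ | $\Theta(\rho)$ |
| (NR) with $\xi_k\asymp k^{-p}$, monotone $A$ | $\Theta(R^{1/p})$ |

The excursion need not be repaired quickly. With the parameters used in [8], the first two algorithms there need $(R/\log R)^{\frac13\log_2R+O(1)}$ iterations in the worst case to reach a fixed accuracy. Discarding $O(\log R)$ easily recognized steps reduces this to $O(\log R)$.

To our knowledge, no such bounds were known for (R) or (NR). Existing rates for (R) start from an unspecified index; see, for instance, [9]. Other parameter-free step sizes are studied in [10, 11, 12]. The closest lower bound we know is that of Yang, Li, Fatkhullin and He [13], who showed that gradient descent with untuned, predetermined step sizes can depend exponentially on the smoothness constant. The mechanism here is different, since under (R) every harmful step shrinks the step size by a fixed factor.

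Section 2 collects the tools. Section 3 states the theorems and proves the upper bounds. Section 4 constructs the problems that attain them, and Section 5 concludes.

## 2 Preliminaries

The metric projection $P_C$ is nonexpansive and satisfies $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$.

**Definition 2.1.** An operator $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. A mapping $T$ with $\operatorname{Fix}(T)\ne\emptyset$ is *$\lambda$-demicontractive*, $0\le\lambda<1$, if
$$
\langle Tx-x,x-u\rangle\le\tfrac{\lambda-1}{2}\|Tx-x\|^2\qquad(x\in H,\ u\in\operatorname{Fix}(T)).
$$
The mapping $I-T$ is *demiclosed at zero* if $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$ imply $Tx=x$.

**Lemma 2.1** ([8, Lemma 2.4] and its proof). *If $T$ is $\lambda$-demicontractive, then $\operatorname{Fix}(T)$ is closed and convex. For $u\in\operatorname{Fix}(T)$ and $\tau\ge0$,*
$$
\|x+\tau(Tx-x)-u\|^2\le\|x-u\|^2-\tau(1-\lambda-\tau)\|Tx-x\|^2 .
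$$

**Lemma 2.2** (Kato [14]). *If $B$ is bounded, linear and monotone, then $\|Bx\|^2\le2\|x\|\,\|B^2x\|$ for all $x$.*

**Lemma 2.3.** *Fix $\kappa>0$ and $\nu\in\{1,2\}$. Let $\rho\ge2$, and let $0<l_j\le\rho_j\le\rho$ for $1\le j\le n$, with $\rho_{j+1}\le\rho_j-\kappa-l_j$ for $j<n$. Then $n\le1+\rho/\kappa$, $\sum_jl_j\le\rho-(n-1)\kappa$, and*
$$
\sum_{j=1}^n\log\big(1+l_je^{\nu\rho_j}\big)\le\frac{\nu\rho^2-2\rho\log\rho}{2\kappa}+O(\rho).
$$

*Proof.* Iterating the hypothesis gives
$$
(n-j)\kappa\le\rho_j\le\rho-(j-1)\kappa-\sum_{i<j}l_i .
$$
Together with $0<l_n\le\rho_n$, this gives the first two assertions. Put $m_j=n-j+1$. Summing the upper estimates,
$$
\sum_j\rho_j\le n\rho-\tbinom n2\kappa-\sum_j(m_j-1)l_j .
$$
The lower estimate shows that $m_je^{-\nu\rho_j}\le Q_1$ for some $Q_1\ge1$ depending only on $\kappa$. Hence
$$
1+l_je^{\nu\rho_j}\le m_j^{-1}e^{\nu\rho_j}(Q_1+m_jl_j)\le Q_1m_j^{-1}e^{\nu\rho_j+m_jl_j}.
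$$
Since $\nu\ge1$, the sum in the lemma is at most $\nu(n\rho-n^2\kappa/2)-\log n!+O(\rho)$. Write $n=\rho/\kappa-h$ and use $n!\ge\rho^ne^{-\rho}$. The bound becomes
$$
\frac{\nu\rho^2-2\rho\log\rho}{2\kappa}+\Big(h\log\rho-\frac{\nu\kappa h^2}{2}\Big)+O(\rho),
$$
and the bracket is at most $(\log\rho)^2/(2\nu\kappa)$. ∎

## 3 Main results

We work under the following conditions.

- **(C1)** $A:H\to H$ is monotone and $L$-Lipschitz continuous.
- **(C2)** $T:H\to H$ is $\lambda$-demicontractive and $I-T$ is demiclosed at zero.
- **(C3)** $\operatorname{Fix}(T)\cap\mathrm{VI}(C,A)\neq\emptyset$. Its element of least norm is $u$.
- **(C4)** $\theta_k\in[0,1)$, $\theta_k\to0$, and $0\le\zeta_k\le Q\theta_k$ for a constant $Q\ge0$. Moreover $\eta_k\le(1-\lambda)(1-\theta_k)$ and $0<\inf_k\eta_k\le\sup_k\eta_k<1-\lambda$.

When counting iterations we also assume:

- **(C5)** $\theta_k=\alpha/k+O(k^{-2})$ for some $\alpha\ge0$.

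> **Algorithm 3.1** (Tan, Fan and Qin [8])
>
> **Initialization.** Choose $\delta,\gamma_1>0$, $\phi\in(0,1)$ and $x^0,x^1\in H$.
>
> **Step 1.** Put $s^k=x^k+\delta_k(x^k-x^{k-1})$, where $\delta_k=\min\{\delta,\zeta_k/\|x^k-x^{k-1}\|\}$, and $\delta_k=\delta$ if $x^k=x^{k-1}$.
>
> **Step 2.** Put $y^k=P_C(s^k-\gamma_kAs^k)$ and $\mathbf n^k=s^k-\gamma_kAs^k-y^k$.
>
> **Step 3.** In the subgradient extragradient version, put $z^k=P_{H_k}(s^k-\gamma_kAy^k)$ with $H_k=\{x:\langle\mathbf n^k,x-y^k\rangle\le0\}$. In the Tseng version, put $z^k=y^k-\gamma_k(Ay^k-As^k)$.
>
> **Step 4.** Put $x^{k+1}=(1-\theta_k-\eta_k)z^k+\eta_kTz^k$, and compute $\gamma_{k+1}$ by (R).

**Remark 3.1.** All results below hold for both versions. The two modified algorithms of [8] use $x^{k+1}=(1-\eta_k)\theta_k'z^k+\eta_kTz^k$, which is Step 4 with $\theta_k=(1-\eta_k)(1-\theta_k')$. We also allow $\theta_k=\zeta_k=0$ and $T=I$, which gives the plain self-adaptive methods for (VIP).

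We measure lengths in the unit $M$, assumed positive, and use the residual $E_k$, where
$$
M=\max\{\|x^1-u\|,\ \|u\|+Q\},\qquad E_k=\|s^k-y^k\|+\|z^k-Tz^k\|.
$$
For $0<\varepsilon\le1$, define the worst-case *overshoot* and *iteration count* by
$$
\Gamma(R)=\sup\ \sup_{k\ge1}\frac{\|x^k-u\|}{M},\qquad
N(R,\varepsilon)=\sup\ \inf\{k:E_k\le\varepsilon M\}.
$$
The outer suprema run over all $H,C,A,T,x^0,x^1$ that satisfy (C1)–(C3) with $\gamma_1L\le R$.

From now on $R$ is large, $\rho=\log R$, $\kappa=\log(1/\phi)$ and $\vartheta=\inf_k(1-\theta_k)>0$. Implied constants, and positive constants written $c$, depend only on $\lambda$ and the parameters of the algorithm. We put
$$
r_k=\gamma_kL,\qquad \ell_k=\frac{\gamma_k\|As^k-Ay^k\|}{\|s^k-y^k\|}\le r_k,\qquad g_k=\max\Big\{1,\frac{\|z^k-u\|}{\|s^k-u\|}\Big\},
$$
where $0/0=0$. We also put $G=\prod_kg_k$ and $D_k=\|x^k-u\|$. Rule (R) says
$$
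r_{k+1}=r_k\,\phi/\max\{\phi,\ell_k\}. \tag{1}
$$
Under either rule, $\gamma_k\ge\min\{\gamma_1,\phi/L\}$. The three lemmas of this section hold for arbitrary positive step sizes.

**Lemma 3.1.** *Suppose that (C1)–(C3) hold, and put $a=s^k-y^k$, $d=s^k-u$. Then*
$$
\|z^k-u\|^2\le\|d\|^2+(\ell_k^2-1)\|a\|^2, \tag{2}
$$
$$
\|a\|^2\le\langle a,d\rangle+\gamma_k\langle a,As^k-Au\rangle. \tag{3}
$$
*In particular, $g_k=1$ if $\ell_k\le1$, and otherwise*
$$
g_k^2\le1+(\ell_k^2-1)(1+r_k)^2\le(1+r_k)^4. \tag{4}
$$

*Proof.* In both versions,
$$
s^k-z^k=\gamma_kAy^k+\tau\mathbf n^k\ \text{ for some }\tau\ge0,\qquad\|z^k-y^k\|\le\ell_k\|a\|.
$$
For the Tseng version this is immediate, with $\tau=1$. For the other version it holds because $\mathbf n^k$ is the outer normal of $H_k$ (or zero) and $y^k=P_{H_k}(s^k-\gamma_kAs^k)$.

We have $\langle\mathbf n^k,y^k-u\rangle\ge0$ and $\langle Ay^k,y^k-u\rangle\ge\langle Au,y^k-u\rangle\ge0$. Thus $\langle s^k-z^k,y^k-u\rangle\ge0$, and (2) follows from the identity
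$$
\|z^k-u\|^2=\|d\|^2-\|a\|^2+\|z^k-y^k\|^2-2\langle s^k-z^k,y^k-u\rangle .
$$
Next,
$$
0\le\langle\mathbf n^k+\gamma_kAu,y^k-u\rangle=\langle a-\gamma_k(As^k-Au),d-a\rangle .
$$
Since $\langle As^k-Au,d\rangle\ge0$, this gives (3). Hence $\|a\|\le(1+r_k)\|d\|$, and (4) follows from (2). ∎

**Lemma 3.2.** *Suppose that (C1)–(C4) hold. Then $D_{k+1}\le g_k[(1-\theta_k)D_k+\theta_kM]$. Consequently $D_k\le M\prod_{j<k}g_j\le GM$.*

*Proof.* Write $x^{k+1}=(1-\theta_k)t^k$, where $t^k=z^k+\frac{\eta_k}{1-\theta_k}(Tz^k-z^k)$. Then
$$
D_{k+1}\le(1-\theta_k)\|t^k-u\|+\theta_k\|u\|. \tag{5}
$$
By Lemma 2.1, $\|t^k-u\|\le\|z^k-u\|\le g_k(D_k+Q\theta_k)$. This proves the first assertion, and the second follows by induction. ∎

### 3.1 The overshoot

**Theorem 3.1.** *Suppose that (C4) holds. Then Algorithm 3.1 satisfies*
$$
\log\Gamma(R)=\frac{\rho^2-\rho\log\rho}{2\kappa}+O(\rho).
$$
*The upper bound also holds for $\log G$.*

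*Proof.* Let $k_1<k_2<\cdots$ be the indices with $\ell_k>1$. By (1), the numbers $\rho_j=\log r_{k_j}$ and $l_j=\log\ell_{k_j}$ satisfy the hypotheses of Lemma 2.3. In particular there are $O(\rho)$ such indices. At each of them $r_k>1$ and $\ell_k^2-1\le2\ell_k^2\log\ell_k$, so (4) gives
$$
g_k^2\le8\ell_k^2\,(1+r_k^2\log\ell_k).
$$
The factors $8\ell_k^2$ contribute $O(\rho)$ to $\log G$. Lemma 2.3 with $\nu=2$ now bounds $\log G$, and Lemma 3.2 bounds $\Gamma(R)$. The matching lower bound is Claim 1 of Example 4.1. ∎

### 3.2 The number of iterations

Call an index $k$ *regular* if $\ell_k\le\sqrt\phi$. Let $J$ be the number of irregular indices.

**Lemma 3.3.** *Suppose that (C1)–(C5) hold and $J<\infty$. Then $E_k\le\varepsilon M$ for some*
$$
k\le e^{O(J+1)}\,\varepsilon^{-2}\,G^{2/(1+2\alpha)}.
$$

*Proof.* Divide all lengths by $M$, so that $M=1$. Suppose that $E_k>\varepsilon$ for all $k\le K$.

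**Claim 1.** *There are a constant $c_0>0$ and an index $k_0\asymp\varepsilon^{-2}$ such that $\theta_k\le c_0\varepsilon^2$ for $k\ge k_0$, and every regular $k\in[k_0,K]$ satisfies*
$$
D_{k+1}^2\le\big((1-\theta_k)D_k+\theta_k\big)^2-4c_0\varepsilon^2. \tag{6}
$$

For regular $k\le K$ beyond a fixed index, (2), Lemma 2.1 and (C4) give
$$
\|t^k-u\|^2\le\|s^k-u\|^2-cE_k^2\le(D_k+Q\theta_k)^2-c\varepsilon^2 .
$$
Squaring (5) and using $\|u\|+Q\le1$ yields (6) with $4c_0=c\vartheta^2$. The choice of $k_0$ is then possible by (C5).

**Claim 2.** *Put $\pi_k=(1-\theta_k)^2\big(1+\theta_k^2/(c_0\varepsilon^2)\big)$ and $U_k=(D_k^2+1)/\prod_{j=k_0}^{k-1}\pi_j$. For $k_0\le k\le K$,*
$$
U_{k+1}\le
\begin{cases}
U_k-c\,\varepsilon^2(k/k_0)^{2\alpha}&\text{if $k$ is regular},\\
2\vartheta^{-2}g_k^2\,U_k&\text{otherwise}.
\end{cases}
$$

Let $k$ be regular. Insert
$$
2\theta_k(1-\theta_k)D_k\le c_0\varepsilon^2+\frac{\theta_k^2(1-\theta_k)^2D_k^2}{c_0\varepsilon^2}
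$$
into (6), and use $1+\theta_k^2\le\pi_k+2\theta_k$. This gives $D_{k+1}^2+1\le\pi_k(D_k^2+1)-c_0\varepsilon^2$. By (C5), $\sum_{j\ge k_0}\theta_j^2=O(\varepsilon^2)$ and $\prod_{j=k_0}^{k}\pi_j\asymp(k_0/k)^{2\alpha}$, which proves the first case. The second follows from $D_{k+1}\le g_k\max\{D_k,1\}$ and $\pi_k\ge\vartheta^2$.

**Claim 3.** *$K\le e^{O(J+1)}\varepsilon^{-2}G^{2/(1+2\alpha)}$.*

We may assume $K\ge4(k_0+J)$. Lemma 3.2 gives $U_{k_0}\le2\prod_{j<k_0}g_j^2$, so Claim 2 gives $U_k\le e^{O(J+1)}G^2$ on $[k_0,K]$. The regular indices in this interval form at most $J+1$ runs, and at least $K/4$ of them lie in $[K/2,K]$. Summing the first case of Claim 2 over the runs, we obtain
$$
\varepsilon^2K\,(K/k_0)^{2\alpha}\le e^{O(J+1)}G^2 .
$$
Since $k_0\asymp\varepsilon^{-2}$, the claim and the lemma follow. ∎

**Theorem 3.2.** *Suppose that (C4) and (C5) hold. Then Algorithm 3.1 satisfies*
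$$
\log N(R,\varepsilon)=\frac{\rho^2-\rho\log\rho}{(1+2\alpha)\kappa}+O\Big(\log\frac R\varepsilon\Big).
$$
*In particular, the iteration count is not bounded by any polynomial in $\gamma_1L$ and $1/\varepsilon$.*

*Proof.* At an irregular index, $r_k>\sqrt\phi$, and (1) gives $r_{k+1}\le\sqrt\phi\,r_k$. Hence $J=O(\rho)$. The upper bound follows from Lemma 3.3 and Theorem 3.1. The lower bound is Claim 3 of Example 4.1. ∎

### 3.3 Affine operators

Let $\Gamma_{\rm aff}(R)$ be defined as $\Gamma(R)$, with $A$ restricted to affine operators.

**Theorem 3.3.** *Suppose that (C4) holds.*

*(i) We have $\displaystyle\log\Gamma_{\rm aff}(R)=\frac{\rho^2-2\rho\log\rho}{4\kappa}+O(\rho)$.*

*(ii) Let (C1)–(C3) hold with $A$ affine and $\gamma_1L\le R$. If $C=H$, or if the linear part of $A$ is normal, then*
$$
\sup_k\|x^k-u\|\le2R^{\max\{2,\,(\log2)/\kappa\}}M .
$$
*For $\phi\le1/\sqrt2$ the exponent equals $2$ and cannot be lowered.*

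Part (ii) covers convex quadratic programs and bilinear saddle point problems with arbitrary convex constraints.

*Proof.* Fix $k$ with $\ell_k>1$, and let $B$ be the linear part of $\gamma_kA$. With $a,d$ as in Lemma 3.1, we have $\|B\|\le r_k$ and $\|Ba\|=\ell_k\|a\|$, and (3) reads $\|a\|^2\le\langle a,d\rangle+\langle a,Bd\rangle$.

(i) The Cauchy–Schwarz inequality for the positive semidefinite operator $B+B^*$ gives
$$
\langle a,Bd\rangle+\langle Ba,d\rangle\le2\langle Ba,a\rangle^{1/2}\langle Bd,d\rangle^{1/2}\le2\sqrt{\ell_kr_k}\,\|a\|\|d\|.
$$
Hence $\|a\|\le(1+\ell_k+2\sqrt{\ell_kr_k})\|d\|\le4\sqrt{\ell_kr_k}\,\|d\|$. By (2),
$$
g_k^2\le32\ell_k^3\,(1+r_k\log\ell_k).
$$
The upper bound follows as in Theorem 3.1, now with $\nu=1$. The lower bound is Example 4.2.

(ii) If $B$ is normal, then $\|B^*a\|=\|Ba\|$, so $\|a\|\le(1+\ell_k)\|d\|$. If $C=H$, then $a=Bd$, and Lemma 2.2 gives $\|a\|^2\le2\|d\|\|Ba\|$. In both cases $\|a\|\le2\ell_k\|d\|$, and (2) gives $g_k\le2\ell_k^2$.

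If no index has $\ell_k>1$, then $G=1$. If $n\ge1$ indices do, then by Lemma 2.3 the product of these $\ell_k$ is at most $R\phi^{n-1}$, and $n-1\le\rho/\kappa$. Therefore
$$
G\le2R^2(2\phi^2)^{n-1}\le2R^{\max\{2,\,(\log2)/\kappa\}}.
$$
Finally, $C=H=\mathbb R$, $\gamma_1Ax=Rx$, $T=I$ and $x^0=x^1>Q$ give $x^2=(1-\theta_1)(1-R+R^2)x^1$. ∎

### 3.4 The nonmonotone step size

**Theorem 3.4.** *Suppose that (C4) and (C5) hold. Replace (R) in Algorithm 3.1 by (NR), where $\xi_k\asymp k^{-p}$ and $p>1$. Then, for each fixed $\varepsilon\in(0,1]$,*
$$
\log\Gamma(R)\asymp R^{1/p}\qquad\text{and}\qquad\log N(R,\varepsilon)\asymp R^{1/p}.
$$

*Proof.* The function $\psi(r)=(1+r)^{1/(2p)}-1$ is increasing and subadditive on $[0,\infty)$. So $\psi(r_{k+1})\le\psi(r_k)+\psi(L\xi_k)$ for every $k$. At an irregular index, $r_k>\sqrt\phi$ and $r_{k+1}\le\sqrt\phi\,r_k$, whence
$$
\psi(r_{k+1})\le\psi(r_k)-c(1+r_k)^{1/(2p)}.
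$$
Summing, and using $\psi(r)\le\min\{r,r^{1/(2p)}\}$, we get
$$
c\sum_{k\text{ irregular}}(1+r_k)^{1/(2p)}\le\psi(R)+\sum_k\psi(L\xi_k)=O(R^{1/p}).
$$
By (4), it follows that $J+\log G=O(R^{1/p})$. Lemmas 3.2 and 3.3 give the upper bounds. The lower bounds are Example 4.3. ∎

### 3.5 A safeguarded algorithm

The number $\ell_k$ is already computed by (R), so harmful steps can be recognized at no cost. Rejecting them is the idea behind Khobotov's line search [4]. We record its effect for comparison.

**Theorem 3.5.** *Suppose that (C4) and (C5) hold. In Algorithm 3.1, replace $z^k$ by $s^k$ whenever $\ell_k>1$. Then $O(\log R)$ replacements occur, $\Gamma(R)=1$, and $N(R,\varepsilon)=O(\varepsilon^{-2}+\log R)$.*

*Proof.* As before, $J=O(\rho)$. Now every $g_k$ equals $1$, so Lemma 3.2 gives $D_k\le M$, and equality is possible at $k=1$. Take $M=1$ and suppose that $E_k>\varepsilon$ for $k\le K$.

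For $k_0\le k\le K$, Lemma 3.2 and convexity give $D_{k+1}^2\le D_k^2+\theta_k\le D_k^2+c_0\varepsilon^2$. For regular $k$, (6) improves this to $D_{k+1}^2\le D_k^2-3c_0\varepsilon^2$. Summation gives $3c_0\varepsilon^2(K-k_0)\le1+4c_0\varepsilon^2J$. ∎

Since only finitely many steps are changed, the strong convergence results of [8] carry over under their own hypotheses.

## 4 Worst-case examples

In all examples $T=I$, $C$ is a linear subspace and $A0=0$, so $u=0$. We start from $\|x^1\|=1$ and describe the run without inertia, in which $s^k=x^k$ and $x^{k+1}=(1-\theta_k)z^k$.

This suffices for the inertial algorithm. Apply it to the operator $x\mapsto\Delta A(x/\Delta)$, which has the same Lipschitz constant, with both initial points equal to $\Delta x^1$. For $\Delta>Q$ we have $M=\Delta$. After division by $\Delta$, the run is that for $A$ with $\zeta_k$ replaced by $\zeta_k/\Delta$. At every step used below, $x^k\ne y^k$, and either $C=H$ or $\mathbf n^k\ne0$. There $(x^{k+1},\gamma_{k+1})$ depends continuously on $(s^k,\gamma_k)$. So as $\Delta\to\infty$, the finitely many steps considered converge to those described.

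When $C=H$, both versions give $z^k=x^k-\gamma_kAy^k$, and $\ell_k=\|Ax^k-Ay^k\|/\|Ax^k\|$. In Examples 4.1–4.3 we normalize $\gamma_1=1$ by rescaling $A$ and $\xi_k$. We write $\chi_t(x)=\min\{\max\{x,0\},t\}$ and $q_k=\gamma_k\Lambda$, where $\Lambda$ is a fixed fraction of $R$.

### Example 4.1 (lower bounds in Theorems 3.1 and 3.2)

Each step will throw the iterate far out along a new coordinate while keeping $\ell_k$ barely above $1$. The last throw lands in a plane on which $A$ is a very slow rotation.

Let $\Lambda=R/8$ and $\beta=\rho^{-1/2}$, and let $n$ be the largest integer with $\Lambda\phi^{n-1}\ge\rho^2$. Take $C=H=\mathbb R^n\times\mathbb C$, viewed as a real space with points $x=(w,v)$. Put $b_j=(\beta e_j+e_{j+1},0)$ for $j<n$ and $b_*=(e_n,1)$. Define
$$
Ax=(\Lambda w^+,\,i\omega v)-\Lambda\sum_{j<n}\chi_{\beta\sigma_j}\big(-\langle b_j,x\rangle\big)b_j-\Lambda\,\chi_{\sigma_n/q_n}\big(-\langle b_*,x\rangle-\rho\sigma_n\big)b_*, \tag{7}
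$$
where $w^+$ is the componentwise positive part and $0\le\omega\le1$. We call the last term the *trigger*.

For any positive values of $\sigma_j$ and $q_n$, each term of (7), taken with its sign, is monotone. The Lipschitz constant is at most $(1+4+2)\Lambda\le R$. We start at $x^1=(e_1,0)$ and let $\sigma_k$ be the $k$th coordinate of $w^k$. Claim 1 shows that this is not circular: a term of (7) is first nonzero only after its parameters have been determined.

**Claim 1.** *$\log\|x^n\|\ge\log\sigma_n=(\rho^2-\rho\log\rho)/(2\kappa)+O(\rho)$, and $\|x^n\|=O(\sigma_n)$.*

We prove by induction on $k\le n$ that $v^k=0$, that $w^k\ge0$ is supported on the first $k$ coordinates, and that $1\le\ell_j\le1+4/\rho$ for $j<k$. By (1) and $n-1\le\rho/\kappa$, the last property implies
$$
e^{-4/\kappa}\Lambda\phi^{j-1}\le q_j\le\Lambda\phi^{j-1}\qquad(j\le k). \tag{8}
$$
In particular $q_j\ge c\rho^2$.

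Let $k<n$. Then $Ax^k=\Lambda x^k$ and $y^k=-(q_k-1)x^k$. At $y^k$, the trigger and the terms with $j>k$ vanish. The $k$th term is saturated, because $(q_k-1)\beta\sigma_k\ge\beta\sigma_k$. Thus $Ay^k=-\Lambda F^k$, where $F^k\ge0$ and
$$
F^k=\beta\sigma_kb_k+\sum_{j<k}a_{jk}b_j,\qquad0\le a_{jk}\le\beta\sigma_j .
$$
It follows that $x^{k+1}=(1-\theta_k)(x^k+q_kF^k)$ has the required form, and
$$
\sigma_{k+1}=(1-\theta_k)\beta q_k\sigma_k\ge2\sigma_k/\beta. \tag{9}
$$
By (9) at the earlier steps, $\sum_{j<k}\sigma_j\le\beta\sigma_k$. So the sum over $j<k$ in $F^k$ has norm at most $2\beta^2\sigma_k\le2\beta^2\|x^k\|$. Also
$$
\|x^k+\beta\sigma_kb_k\|^2=\|x^k\|^2+(3\beta^2+\beta^4)\sigma_k^2\le(1+2\beta^2)^2\|x^k\|^2 .
$$
Hence $1\le\ell_k=\|x^k+F^k\|/\|x^k\|\le1+4/\rho$, which completes the induction.

Since $n=\rho/\kappa+O(\log\rho)$, (8) and (9) give
$$
\log\sigma_n=\sum_{k<n}\Big(\rho-k\kappa-\tfrac12\log\rho+O(1)\Big)=\frac{\rho^2-\rho\log\rho}{2\kappa}+O(\rho).
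$$
Finally, $q_k\|F^k\|=O(\sigma_{k+1})$, so $\|x^n\|=O(\sigma_n)$.

Claim 1 does not depend on $\omega$ and completes the proof of Theorem 3.1. Now assume (C5) and choose
$$
K=(\sigma_n/R^3)^{2/(1+2\alpha)},\qquad\omega=K^{-1/2}.
$$
Put $\mu_k=1-i\gamma_k\omega-\gamma_k^2\omega^2$. Then $1-\omega^2\le|\mu_k|\le1$ and $|\mu_k-1|\le2\omega$.

**Claim 2.** *Let $m$ be the first index with $q_m<2$. Then $m-n=O(\log\rho)$, $\|x^m\|=O(\sigma_n)$ and $|v^m|\ge\sigma_n/R$.*

Let $n\le k<m$. Suppose that $w^k\ge0$ and $|v^k|\le w_n^k$, as is true for $k=n$. Then $Ax^k=(\Lambda w^k,i\omega v^k)$, and the $w$-part of $y^k$ is nonpositive. Therefore
$$
w^{k+1}=(1-\theta_k)\big(w^k+q_kF^k+q_kh_ke_n\big),\qquad v^{k+1}=(1-\theta_k)(\mu_kv^k+q_kh_k). \tag{10}
$$
Here $h_k\in[0,\sigma_n/q_n]$ comes from the trigger, and $F^k\ge0$ comes from the sum in (7). By (9), $\|F^k\|\le4\beta\sigma_{n-1}=O(\sigma_n/q_n)$. Formula (10) preserves the two assumed properties. Moreover,
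$$
\ell_k\ge\frac{\Lambda\|w^k\|}{(\Lambda^2\|w^k\|^2+\omega^2|v^k|^2)^{1/2}}\ge\sqrt\phi ,
$$
so $q_{k+1}\le\sqrt\phi\,q_k$. Since $q_n=O(\rho^2)$, we get $m-n=O(\log\rho)$. Summing a geometric series in (10) gives $\|x^m\|=O(\sigma_n)$.

The trigger is saturated at $y^n$, because $q_n\ge c\rho^2$. Hence $q_nh_n=\sigma_n$. Since $\omega(m-n)\to0$, every product of at most $m-n$ factors $\mu_k$ has real part at least $1/2$. Unrolling (10) gives
$$
\operatorname{Re}v^m\ge\tfrac12\vartheta^{m-n}\sigma_n\ge\sigma_n/R .
$$

**Claim 3.** *$\|x^k-y^k\|>1$ for all $k\le K$.*

For $k\le n$ we have $\|w^k\|\ge\sigma_k\ge1$, and for $n\le k<m$ we have $\|w^k\|\ge\vartheta^{m-n}\sigma_n\ge1$. In both cases $\|x^k-y^k\|\ge q_k\|w^k\|\ge2$.

For $k\ge m$ we have $r_k<16$. By (1) and (4), only $O(1)$ later steps have $g_k>1$, and each has $g_k\le17^2$. Hence $\|x^k\|+\|y^k\|=O(\sigma_n)$ for all $k\ge m$. The threshold $\rho\sigma_n$ of the trigger is therefore never reached again, and $v^{k+1}=(1-\theta_k)\mu_kv^k$.

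By (C5) and $\omega^2=1/K$, we obtain $|v^k|\ge cK^{-\alpha}\sigma_n/R$ for $m\le k\le K$. Thus
$$
\|Ax^k\|\ge\omega|v^k|\ge cR^2,\qquad\|x^k-y^k\|\ge\frac\phi R\,\|Ax^k\|>1 .
$$
So $N(R,\varepsilon)\ge K$, which completes the proof of Theorem 3.2. ∎

**Remark 4.1.** The proof also gives $\|Ax^k\|\ge\|Ax^1\|$ and $\|x^k-u\|\ge\|x^1-u\|$ for all $k\le K$. In neither measure does any of these iterates improve on the starting point.

### Example 4.2 (lower bound in Theorem 3.3)

Let $\Lambda=R/4$ and $\ell=\sqrt{1+1/\rho}$. We will show that the algorithm generates the step sizes $\gamma_j=(\phi/\ell)^{j-1}$. With these values, let $n$ be the largest index with $q_n\ge\rho$, and put
$$
m_j=\sqrt{1+(q_j+1)/\rho}\ \le q_j/2\qquad(j\le n).
$$
Define a symmetric tridiagonal $n\times n$ matrix $S$ and a bidiagonal matrix $P$ by
$$
S_{jj}=\frac{q_j}{\gamma_j^2},\qquad S_{j,j+1}=-\frac{m_j}{\gamma_j^2},\qquad Pe_j=\Lambda e_j+\gamma_jS_{j-1,j}\,e_{j-1},
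$$
where the last term is absent for $j=1$.

We have $|S_{j,j+1}|\le S_{jj}/2\le S_{j+1,j+1}/2$. So $S$ is positive semidefinite, $\|S\|\le2\Lambda^2/q_n\le\Lambda^2$, and $\|P-\Lambda I\|\le\Lambda/2$. With $W=S^{1/2}$, put
$$
H=\mathbb R^n\times\mathbb R^n,\qquad C=\{0\}\times\mathbb R^n,\qquad A(w,v)=(Pw+Wv,\,-Ww).
$$
Then $A$ is linear, monotone and $R$-Lipschitz continuous.

Consider one step from $x=(e_j,0)$, $j<n$, with step size $\gamma_j$. We find
$$
y=(0,\gamma_jWe_j),\qquad\mathbf n=(e_j-\gamma_jPe_j,0)\ne0,\qquad\gamma_j(Ax-Ay)=(m_je_{j+1},-\gamma_jWe_j).
$$
Since $\|\gamma_jWe_j\|^2=q_j$, we get $\ell_j^2=(m_j^2+q_j)/(1+q_j)=\ell^2$. So the next step size is indeed $\gamma_{j+1}$.

The Tseng version gives $z=(m_je_{j+1},0)$. The subgradient extragradient version gives the same point, because $x-\gamma_jAy=z+\mathbf n$ and $\langle\mathbf n,z-y\rangle=0$.

By positive homogeneity, the run from $x^1=(e_1,0)$ satisfies $\|x^n\|=\prod_{j<n}(1-\theta_j)m_j$. Since $\log(\ell/\phi)=\kappa+O(1/\rho)$,
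$$
\log\|x^n\|\ge\frac12\sum_{j<n}\log\frac{q_j}{\rho}-O(\rho)=\frac{\rho^2-2\rho\log\rho}{4\kappa}+O(\rho).\qquad∎
$$

### Example 4.3 (lower bounds in Theorem 3.4)

Here the operator is built from a staircase. On each flat part, (NR) lets the step size jump up again.

Let $\Lambda=R/5$, $w_1=1$ and $q_1=\Lambda$, and define
$$
\begin{aligned}
w_{k+1}&=(1-\theta_k)(1-q_k+q_k^2)\,w_k,&q_{k+1}&=\phi&&(k\text{ odd}),\\
w_{k+1}&=\frac{1-\theta_k}{1+\phi(1-\theta_k)}\,w_k,&q_{k+1}&=\phi+\Lambda\xi_k&&(k\text{ even}).
\end{aligned} \tag{11}
$$
Let $n$ be the largest odd integer such that $q_k\ge16/\vartheta^3$ for all odd $k\le n$. Then $n\asymp R^{1/p}$.

For even $k$ we have $\vartheta w_k/2\le w_{k+1}<w_k$. For odd $k\le n$ it follows that
$$
w_{k+2}\ge\frac{\vartheta^2}{4}q_k^2w_k\ge\frac4\vartheta\,q_kw_k ,
$$
and hence $w_{k+2}\ge2w_{k-1}$ when $k\ge3$.

Define a continuous function $f$ as follows. Put $f(w)=w$ for $w\le1$, and $f=w_k$ on $[w_k,w_{k-1}]$ for odd $k\in[3,n]$. Interpolate affinely between these intervals, and continue with slope $1$ after the last. All slopes lie in $[0,2]$, and $wf(w)\ge\vartheta w^2/2$.

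**Claim 1.** *For $A=\Lambda f$ on $C=H=\mathbb R$, the run from $x^1=1$ satisfies $x^k=w_k$ and $\gamma_k\Lambda=q_k$ for $k\le n$.*

At an odd step, $f(w_k)=w_k$ and $y^k=(1-q_k)w_k<0$. So the step coincides with that for the linear operator $\Lambda I$, and $\gamma_{k+1}=\phi/\Lambda$.

At an even step, both $w_k$ and $y^k=w_k-\phi w_{k+1}=w_{k+1}/(1-\theta_k)$ lie in $[w_{k+1},w_k]$. So $Ax^k=Ay^k$, $z^k=y^k$ and $\gamma_{k+1}=\gamma_k+\xi_k$. This is (11).

In particular, $\log\Gamma(R)\ge\log w_n\ge cR^{1/p}$.

**Claim 2.** *$N(R,\varepsilon)\ge K$, where $K=w_n^{1/(2\alpha+3)}$.*

Note that $K/R\to\infty$. Put $\omega=K^{-\alpha-2}$ and define, on $C=H=\mathbb R^2$,
$$
A(w,v)=(\Lambda f(w),\,\omega v)-\Lambda\,\chi_{w_n}(-w-v-w_n)\,(1,1).
$$
This operator is monotone and $R$-Lipschitz continuous, and $\langle Ax,x\rangle\ge\omega\|x\|^2$.

Start at $(1,0)$. For odd $k<n$ we have $\|y^k\|\le q_kw_k\le w_n$, so the last term of $A$ vanishes until $y^n$. Thus Claim 1 applies, and $\|x^k-y^k\|=q_kf(w_k)>1$ for $k\le n$. At $y^n$ the last term is saturated, so $v^{n+1}=(1-\theta_n)q_nw_n\ge w_n$.

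For $k>n$, the bounds $0\le\chi_{w_n}\le w_n$ give
$$
v^{k+1}\ge(1-\theta_k)(1-\gamma_k\omega+\gamma_k^2\omega^2)\,v^k-\gamma_k^2\omega\Lambda w_n .
$$
Since $\gamma_k\le1+\sum_j\xi_j$, for $n<k\le K$ we obtain
$$
v^k\ge\big(cK^{-\alpha}-O(K\omega R)\big)w_n\ge\tfrac c2K^{-\alpha}w_n .
$$
Therefore $\|x^k-y^k\|\ge(\phi/R)\,\omega v^k\ge c\phi K/(2R)>1$. ∎

### Example 4.4 (explicit values on the real line)

Take $\gamma_1=\phi=1/2$ and $\theta_k=1/(k+1)$, as in the experiments of [8].

First use (R), with $R=4^n$ and $L=2R$. For $1\le k\le n$ put
$$
r_k=4^{n-k+1},\qquad x^1=1,\qquad x^{k+1}=\tfrac{k}{k+1}(1+r_k)x^k,\qquad y^k=-(r_k-1)x^k .
$$
Let $Ax=Lx$ for $x\ge0$ and $Ay^k=-Lx^k$. Interpolate affinely, and keep $A$ constant to the left of $y^n$. Since $|y^{k+1}|-|y^k|\ge x^{k+1}$, all slopes lie in $[0,L]$. Each of the first $n$ steps has $\ell_k=2$, so these sequences are the actual run, and $x^{n+1}\ge2^{n(n+1)}/(n+1)$.

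| $R=\gamma_1L$ | Upper bound $2R^2$ for affine $A$ on $\mathbb R$ | Overshoot in this example, at least |
|---|---|---|
| $2^{10}$ | $2.1\cdot10^{6}$ | $1.7\cdot10^{8}$ |
| $2^{20}$ | $2.2\cdot10^{12}$ | $1.1\cdot10^{32}$ |
| $2^{30}$ | $2.4\cdot10^{18}$ | $1.1\cdot10^{71}$ |

Next use (NR) with $\xi_k=(k+1)^{-1.1}$, and run (11) with $\Lambda=10^4$ and $q_1=\Lambda/2$. For odd $k\le1101$ we have $q_k\ge4$. Each of these odd steps multiplies $w_k$ by more than $8$, and each even step multiplies it by at least $1/2$. So $w_{k+2}\ge4w_k\ge2w_{k-1}$, and the staircase of Example 4.3 can be built with $n=1101$. We obtain a convex minimization problem in one variable, with $L=2\cdot10^4$ and $x^1=1$, whose exact iterates reach $2^{1100}$. This is beyond the range of double precision arithmetic.

## 5 Final remarks

We determined, up to a polynomial factor, the worst-case overshoot and iteration count of the extragradient algorithms that use rule (R). For the parameters in [8], the first two algorithms have $\alpha=1$ and the two modified ones have $\alpha=2/3$. At fixed accuracy their iteration counts are, respectively,
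$$
(R/\log R)^{\frac13\log_2R+O(1)}\qquad\text{and}\qquad(R/\log R)^{\frac37\log_2R+O(1)} .
$$
For affine problems, superpolynomial overshoot requires both a constraint and a non-normal operator. Additive increments of order $k^{-p}$ in the step size raise both worst cases to $\exp(\Theta(R^{1/p}))$.

These are worst-case statements. They do not contradict the convergence theorems or the experiments in [8]. They show that the cost of not knowing $L$ comes from accepting the steps with $\ell_k>1$, and that under (R) one comparison per iteration reduces this cost to $O(\log R)$ additional iterations.
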